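# Efficient Inference in Hybrid Trials When the Product-Rate Condition Fails on an Unknown Set

Claude

*Autonomous unpublished manuscript*

**Summary.** We study estimation of the average treatment effect in a randomized trial supplemented with external controls. Valancius et al. (2023) proved that cross-fit doubly-robust estimators are efficient when the errors of the fitted outcome regression and study propensity score have product $o_P(n^{-1/2})$. We show that this condition is needed only outside an unknown exceptional set of covariate values. On that set both fits may be inconsistent and exchangeability may fail. A min–max trimmed estimator attains the efficiency bound whenever the trial probability of the set, multiplied by its description length, tends to zero. When this product or the scaled nuisance error has a positive limit, we find the exact minimax detectable effect. It exceeds the efficient value as soon as either limit is positive, and it equals the trial-only value beyond explicit thresholds. As an illustration, we obtain efficient inference over classes in which neither nuisance function can be learned faster than an arbitrarily small power of $n$.

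## 1. Introduction

External controls can make a small trial more informative, but they must first be adjusted to resemble the trial population. The adjustment uses two unknown functions, the control outcome regression $m_0$ and the probability $\pi_d$ of belonging to the trial. The main theorem of Valancius et al. (2023, Theorem 2) allows both to be fitted by machine learning, provided that
$$\|\hat m_0-m_0\|\,\|\hat\pi_d-\pi_d\|=o_P(n^{-1/2}).\tag{1}$$
Condition (1) is global. A learner that performs well almost everywhere can violate it through errors near an eligibility boundary or in the tail of one covariate. This raises two questions. **(1)** Is efficiency possible when the fits fail on a region that the analyst cannot identify in advance? **(2)** When it is not possible, exactly how much benefit do the external controls retain?

For the first question, we use the randomized controls to protect the estimator against the unknown region. The region may contain a fraction of the trial far larger than $n^{-1/2}$, such as $1/\log n$. The estimator is efficient under the conditions of Valancius et al., and remains so when the usual estimator is not even root-$n$ consistent. For the second question, we construct a test and prove a lower bound over all tests that matches it, constants included.

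### 1.1 Related Work

The efficient influence curve for this design is due to Li et al. (2023), and the trial-only bound to Hahn (1998). Later efficiency results with flexible learners continue to assume global rates. These include the general theory of Xu, Shojaie and Witten (2026) and the selective borrowing methods of Gao et al. (2025) and Yang et al. (2026). Karlsson et al. (2024) and Dai et al. (2025) guard against doing worse than an analysis without external data. Yao and Yin (2026) study minimax adaptation to local violations of exchangeability. They too write the estimator as a trial-only term plus a weighted contrast between the control groups.

In other semiparametric problems, (1) has been weakened by higher-order corrections, undersmoothing and related devices (Robins et al., 2008; Newey and Robins, 2018; Gu et al., 2026; Chernozhukov and Shi, 2026). These methods need smoothness or approximation conditions over the whole covariate space. We impose no such condition on the exceptional set. Structure-agnostic lower bounds (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2024) determine rates of convergence. They do not settle our second question, because a hybrid trial always admits the rate $n^{-1/2}$ and only the constant is at issue.

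Several of our tools are known. Our estimator generalizes the trimmed mean, and for disjoint cells the underlying problem is related to sparse linear functional estimation (Collier, Comminges and Tsybakov, 2017). Description lengths enter as in Barron and Cover (1991). The duality between bias-aware tests and least favorable pairs follows Donoho (1994) and Armstrong and Kolesár (2018, 2021). The lower bound also uses fine-scale confounding (Robins and Ritov, 1997) and the soft-covering argument of Han and Verdú (1993). To our knowledge, the localized efficiency theorem and the exact minimax constant are new.

### 1.2 Outline

Sections 2 and 3 describe the model and define exceptional sets. Section 4 presents the estimator and the three theorems. Section 5 summarizes their use, and Section 6 treats nuisance functions with unknown singularities. All proofs are in the Supporting Information.

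## 2. Setting

### 2.1 Data Structure

We observe $n$ independent copies of $O=(X,D,A,Y)$ with law $\mathbb P$. Here $X$ denotes covariates, $D=1$ indicates a trial participant, $A$ is the binary treatment and $Y$ is the outcome. External records have $D=A=0$. The law may depend on $n$, so our limit statements hold uniformly over any class in which the conditions hold uniformly.

The randomization probability $\pi_a(x)=\Pr(A=1\mid X=x,D=1)$ is known by design. Put $\pi_d(x)=\Pr(D=1\mid X=x)$, $q=\Pr(D=1)$, and
$$m_a(x)=E[Y\mid X=x,D=1,A=a],\qquad m_e(x)=E[Y\mid X=x,D=0].$$
Where only one of $m_0$ and $m_e$ is defined, we set the other equal to it. Let $v_0(x)$ and $v_e(x)$ be the conditional outcome variances of internal and external controls, and let $r=v_0/v_e$. We write $\mathbb Pf=\int f\,d\mathbb P$ with fitted functions held fixed, $\|\cdot\|$ for the $L_2(\mathbb P)$ norm, $\mathbb P_n$ for the sample average, and $1_T=1\{X\in T\}$.

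### 2.2 Target Parameter

The target is the average treatment effect in the study population, $\tau=E[Y^1-Y^0\mid D=1]$, where $Y^a$ are the potential outcomes.

## 3. Causal Identification

Consistency, randomization and positivity within the trial give $\tau=E[m_1(X)-m_0(X)\mid D=1]$. The external controls contribute through *mean exchangeability*, which for the observed data says that $m_e=m_0$.

Given fitted functions, define a trial score and a contrast between the two control groups:
$$\hat\psi=D\Big\{\hat m_1-\hat m_0+\frac{A}{\pi_a}(Y-\hat m_1)-\frac{1-A}{1-\pi_a}(Y-\hat m_0)\Big\},$$
$$\hat\zeta=\Big\{\frac{D(1-A)(1-\hat\pi_d)}{1-\pi_a}-(1-D)\hat\pi_d\Big\}(Y-\hat m_0).$$
Let $\psi$ and $\zeta$ denote the same expressions at the true functions. Conditioning on $X$ shows that, for any fixed fits,
$$\mathbb P\hat\psi=q\tau,\qquad E[\hat\zeta\mid X]=b\equiv(\hat\pi_d-\pi_d)(\hat m_0-m_0)+\hat\pi_d(1-\pi_d)(m_0-m_e).\tag{2}$$
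Thus the trial score identifies $\tau$ by itself. The contrast can be switched off on any region without changing the target.

### 3.1 Exceptional Sets

The analyst supplies a list of regions on which the fits might fail. A *dictionary* is a finite collection $\mathcal S$ of measurable covariate sets, containing $\emptyset$, together with *description lengths* $H(T)>0$. It may depend on $n$ and on training data. We require, with nonrandom bounds, that
$$\sum_{T\in\mathcal S}e^{-H(T)}=o(1),\qquad \max_{T\in\mathcal S}H(T)=o(\sqrt n).\tag{3}$$
For a list of $N\to\infty$ sets with $\log N=o(\sqrt n)$, one can take $H(T)=\log N+\sqrt{\log N}$. The sets may overlap in any way. Examples include covariate tails, neighborhoods of surfaces, and level sets of a learner's uncertainty score.

The *trial mass* of $T$ is $\eta(T)=\Pr(D=1,X\in T)$. The *cost* of $T$ is $H(T)\eta(T)$.

## 4. Estimation

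### 4.1 Efficient Estimators

For a bounded weight $g(x)$, let
$$\phi_g=q^{-1}(\psi-D\tau+g\zeta),\qquad \sigma^2(g)=\operatorname{Var}(\phi_g).$$
Also define
$$h=\frac{r}{\pi_d(1-\pi_a)+(1-\pi_d)r},\qquad v=\pi_d(1-\pi_d)\Big\{\frac{(1-\pi_d)v_0}{1-\pi_a}+\pi_dv_e\Big\},$$
and write $\phi=\phi_h$, $B_\tau=\sigma^2(h)$ and $\tilde B_\tau=\sigma^2(0)$.

Suppose that $m_e=m_0$. Collecting the coefficients of $Y-m_0$ shows that $\phi$ is the efficient influence curve of Li et al. (2023). Hence $B_\tau$ is the efficiency bound, while $\tilde B_\tau$ is the trial-only bound. Direct calculation gives $E[\zeta\mid X,D,A]=0$ and
$$E[(\psi-D\tau)\zeta\mid X]=-\pi_d(1-\pi_d)v_0/(1-\pi_a)=-hv.$$
It also gives the first of the identities below, and the other two follow:
$$E[\zeta^2\mid X]=v,\qquad E[\phi\zeta\mid X]=0,\qquad \sigma^2(g)=B_\tau+q^{-2}E[(g-h)^2v].\tag{4}$$
With $\hat q=\mathbb P_nD$ and the known $\pi_a$, the estimator $\hat\tau_{aipw}$ studied by Valancius et al. is the cross-fit version of $\hat q^{-1}\mathbb P_n(\hat\psi+\hat h\hat\zeta)$. Here $\hat h$ is computed from $\hat\pi_d$ and $\hat r$.

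### 4.2 The Min–Max Trimmed Estimator

Split the data into a fixed number $K$ of folds, with sizes $n_k\sim n/K$ and averages $\mathbb P_{n,k}$. For fold $k$, use the other folds to obtain $\hat m_0,\hat m_1,\hat\pi_d$, a weight $\hat g$ and a dictionary $\mathcal S_k$. We suppress the fold index on the fits. The case $K=1$ means that the fits come from independent data.

Choose a bounded sequence $\gamma_n\ge0$. With $\hat\eta_k(T)=\mathbb P_{n,k}(D1_T)$, keep the sets of small estimated cost:
$$\hat{\mathcal S}_k=\Big\{T\in\mathcal S_k:\ \sqrt{H(T)\hat\eta_k(T)}\le\sqrt{\gamma_n}+H(T)\sqrt{2/n_k}\Big\}.$$
The estimator is
$$\hat\tau=\frac1{\hat q}\sum_{k}\frac{n_k}{n}\big(\mathbb P_{n,k}\hat\psi+\hat\Delta_k\big),\qquad 
\hat\Delta_k=\min_{T'\in\hat{\mathcal S}_k}\ \max_{T\in\hat{\mathcal S}_k}\ \mathbb P_{n,k}\big[\hat g\hat\zeta\,1_{(T'\cup T)^c}\big].\tag{5}$$
Either the minimizer or the maximizer can delete the true exceptional set. As a result, the contrasts inside it cannot push $\hat\Delta_k$ far in either direction. When $\mathcal S_k=\{\emptyset\}$ and $\hat g=\hat h$, (5) equals $\hat\tau_{aipw}$.

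The variance estimator is
$$\hat\sigma^2=\frac1{\hat q^2}\sum_k\frac{n_k}{n}\min_{T\in\hat{\mathcal S}_k}\mathbb P_{n,k}\big[(\hat\psi-D\hat\tau+\hat g\hat\zeta)^21_{T^c}\big].$$

### 4.3 Inference

Let $g$ be a nonrandom weight, and let $M\ge1$ and $\kappa\ge0$ be constants. For each fold, suppose there is a set $S\in\mathcal S_k$ for which the conditions below hold with probability tending to one. The set may depend on $\mathbb P$ and the training data, and the analyst does not know it.

**Condition 1.** *Boundedness.* The quantities $q$, $\sigma^2(g)$, $\pi_a$ and $1-\pi_a$ are at least $1/M$. The quantities $|Y-m_A(X)|$, $|\hat m_a-m_a|$, $|g|$ and $|\hat g|$ are at most $M$. The variables $D(m_1-m_0-\tau)^2$ are uniformly integrable over $n$. Finally, $0\le\hat\pi_d\le1$, and $\hat\pi_d\le M\pi_d$ outside $S$.

**Condition 2.** *Consistency outside $S$.*
$$\mathbb P\big[D1_{S^c}\{(\hat m_1-m_1)^2+(\hat m_0-m_0)^2+(\hat\pi_d-\pi_d)^2+(\hat g-g)^2\}\big]=o_P(1).$$

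**Condition 3.** *Cost.* $H(S)\eta(S)\le\gamma_n$.

**Condition 4.** *Bias outside $S$.* $\sqrt n\,\mathbb P(|b|1_{S^c})\le\kappa+o_P(1)$.

If $m_e=m_0$ outside $S$, then by (2) and the Cauchy–Schwarz inequality, Condition 4 follows from
$$\sqrt n\,\|(\hat m_0-m_0)1_{S^c}\|\,\|(\hat\pi_d-\pi_d)1_{S^c}\|\le\kappa+o_P(1).$$

**Theorem 1.** *Suppose Conditions 1–4 hold with $g=h$, $\kappa=0$ and $\gamma_n\to0$. Then*
$$\hat\tau-\tau=(\mathbb P_n-\mathbb P)\phi+o_P(n^{-1/2}),\qquad \hat\sigma^2=B_\tau+o_P(1).$$
*Consequently $\sqrt{n/B_\tau}\,(\hat\tau-\tau)\to N(0,1)$ in distribution, and $\hat\tau\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$ has asymptotic coverage $1-\alpha$.*

The hypotheses of Valancius et al., with the bounded fitted residuals used in their proof, imply Conditions 1–4 with $S=\emptyset$. Theorem 1 therefore contains their result for $\hat\tau_{aipw}$ with known $\pi_a$, and a larger dictionary loses nothing to first order.

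The extension is strict. Suppose that $m_e=m_0$, that $\hat h$ is bounded below, and that both errors in (1) equal a positive constant on $S$ and vanish elsewhere. The bias of $\hat\tau_{aipw}$ then has the order of $\Pr(X\in S)$, which may tend to zero arbitrarily slowly.

When $\kappa$ or the limiting cost is positive, we add the margin
$$\hat\rho=\frac1{\hat q}\sum_k\frac{n_k}{n}\Big[\kappa\|\hat g\|_\infty+\max_{T\in\hat{\mathcal S}_k}\Big\{\frac{2n}{n_k}H(T)\,\mathbb P_{n,k}(\hat g^2\hat\zeta^21_T)\Big\}^{1/2}\Big].$$

**Theorem 2.** *Under Conditions 1–4, $\hat\sigma^2=\sigma^2(g)+o_P(1)$ and*
$$\sqrt n\,\big|\hat\tau-\tau-(\mathbb P_n-\mathbb P)\phi_g\big|\le\min\{\hat\rho,\ C(\kappa+\sqrt{\gamma_n})\}+o_P(1),$$
*where $C$ depends only on $M$ and $K$. For $\alpha\in(0,1/2)$, each of the one-sided confidence bounds $\hat\tau\pm(\hat\rho+z_{1-\alpha}\hat\sigma)/\sqrt n$ has asymptotic coverage at least $1-\alpha$.*

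### 4.4 Optimality

To assess these results, we treat the fits as given, as in Balakrishnan et al. (2023). Fix a reference law $P^\circ$ with a bounded outcome, a nonatomic covariate distribution, $m_e=m_0$ and treatment effect $\tau^\circ$. Assume that $\pi_a$ and $\pi_d$ are bounded away from zero and one. Assume also that the conditional outcome variances in all three groups are bounded away from zero.

The fits are the nuisance functions of $P^\circ$. In this subsection $E$, $q$, $\pi_d$, $h$, $v$, $\sigma$, $B_\tau$ and $\tilde B_\tau$ refer to $P^\circ$, and a superscript marks another law.

Take sequences satisfying
$$n^{-1/2}\ll\epsilon_m,\epsilon_\pi\ll\delta_n\to0,\qquad \sqrt n\,\delta_n^2\to\infty,\qquad \sqrt n\,\epsilon_m\epsilon_\pi\to\kappa<\infty,\qquad\gamma_n\to\gamma<\infty.$$
Given a dictionary $\mathcal S$, let $\mathcal P_n$ consist of the laws $\mathbb P$ with the following properties:

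- the randomization probability is $\pi_a$, and $m_e^{\mathbb P}=m_0^{\mathbb P}$ everywhere;
- $|d\mathbb P/dP^\circ-1|\le\delta_n$;
- some $S\in\mathcal S$ has $H(S)\eta^{\mathbb P}(S)\le\gamma_n$, $\|(\hat m_0-m_0^{\mathbb P})1_{S^c}\|\le\epsilon_m$ and $\|(\hat\pi_d-\pi_d^{\mathbb P})1_{S^c}\|\le\epsilon_\pi$.

Every law in $\mathcal P_n$ satisfies exchangeability, and the fits are uniformly consistent. Any loss of efficiency over $\mathcal P_n$ is therefore caused by slow convergence alone.

Fix $\alpha,\beta\in(0,1/2)$ and put $z=z_{1-\alpha}+z_{1-\beta}$. Call $\theta>0$ *detectable* if some sequence of tests satisfies two requirements uniformly over $\mathcal P_n$. It must have asymptotic level $\alpha$ on $\{\tau\le\tau^\circ\}$, and asymptotic power at least $1-\beta$ on $\{\tau\ge\tau^\circ+\theta/\sqrt n\}$.

With $c=\sqrt{\pi_d/v}$ and $g_t=\min(h,t_1,t_2c)$, define
$$\theta^*=\min_{t_1,t_2\ge0}\Big[z\Big\{B_\tau+\frac{E[(h-g_t)^2v]}{q^2}\Big\}^{1/2}+\frac2q\big(\kappa t_1+\sqrt{2\gamma}\,t_2\big)\Big].\tag{6}$$
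Let $g^*$ be a minimizing $g_t$.

**Theorem 3.** *In the setting above, the following hold.*

1. *For every sequence of dictionaries, $\theta^*$ is detectable. With $K=1$ and $\hat g=g^*$, it suffices to reject when $\sqrt n(\hat\tau-\tau^\circ)>\hat\rho+z_{1-\alpha}\hat\sigma$.*
2. *For every $\theta\in(0,\theta^*)$, there is a sequence of dictionaries for which $\theta$ is not detectable. If $\gamma=0$, this holds for every sequence of dictionaries.*
3. *We have $z\sqrt{B_\tau}\le\theta^*\le z\sqrt{\tilde B_\tau}$. The first inequality is an equality if and only if $\kappa=\gamma=0$. The second is an equality if*
$$\kappa\ge\kappa^*\equiv\frac{zE[hv]}{2q\sqrt{\tilde B_\tau}}\qquad\text{or}\qquad \gamma\ge\gamma^*\equiv\frac{z^2\{E[h\sqrt{v\pi_d}]\}^2}{8q^2\tilde B_\tau}.$$
*Each of these two conditions is also necessary when the other parameter is zero.*

An estimator that is efficient along every sequence in $\mathcal P_n$ would detect $z\sqrt{B_\tau}$. Hence neither of the requirements $\kappa=0$ and $\gamma_n\to0$ in Theorem 1 can be relaxed to a positive limit, whatever estimator is used.

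## 5. Analysis Pipeline

Before the analysis, the investigator specifies a dictionary, a cost budget $\gamma_n$ and a bound $\kappa$. If the last two are regarded as negligible, Theorem 1 supports the weight $\hat h$ and an ordinary Wald interval. Otherwise, (6) suggests capping the weight, and Theorem 2 supplies the margin. Formula (6) can also be used at the design stage.

For example, take the proportions in the simulation of Valancius et al.: 100 treated participants, 50 internal controls and 50 external controls. With constant nuisance functions and unit variances, $h=2$, $v=9/32$, $B_\tau=4$ and $\tilde B_\tau=6$. At one-sided level $0.025$ and power $0.8$,
$$\kappa^*=\frac{3z}{8\sqrt6}\approx0.43,\qquad\gamma^*=\frac{z^2}{32}\approx0.25.$$
Asymptotically, an error product of $0.43/\sqrt n$ is therefore enough to remove the entire guaranteed gain from borrowing.

## 6. Example: Unknown Singularities

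Let $X\in[0,1]^d$. Call a nonempty closed set $F\subset[0,1]^d$ *thin* if it lies in a finite union of sets of the following two kinds:

- sets of upper box dimension less than $d/2$;
- graphs of $C^j$ maps from $[0,1]^k$ to the other $d-k$ coordinates, where $1\le k<d$ and $j$ is an integer with $j>k/(d-k)$.

Finite unions of points and smooth hypersurface graphs are examples.

Fix an integer $s>d/2$. For $\ell>0$ and $M\ge4$, let $\mathcal C(F,\ell,M)$ contain the laws with these properties:

- $Y$ is binary, $m_e=m_0$, and $X$ has a density bounded by $M$;
- $\pi_a,\pi_d,m_0,m_1$ take values in $[1/M,1-1/M]$;
- $\pi_d,m_0,m_1$ are $C^s$ outside $F$, with derivatives of order $s$ bounded by $M\operatorname{dist}(x,F)^{-\ell}$.

**Corollary 1.**

1. *There is an estimator of the form (5), not depending on $F$, $\ell$ or $M$, for which the conclusions of Theorem 1 hold uniformly over each class $\mathcal C(F,\ell,M)$ with $F$ thin.*
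2. *Let $\ell>2s$. There is $c_0>0$ such that, for any estimators of $m_0$ and $\pi_d$, both $L_2$ errors exceed $c_0n^{-s/(2\ell)}$ with probability tending to one along some sequence of laws in $\mathcal C(F,\ell,M)$.*

Thus (1) fails over this class for every choice of learners, and the exponent $s/(2\ell)$ can be arbitrarily small. The efficiency bound is nevertheless attained without knowledge of $F$.

## 7. Discussion

In a hybrid trial, the external controls serve only to reduce variance, so discarding them on a small region costs little. Our results show that the region does not have to be known. They also quantify the price of not knowing it: in (6), the cost $\gamma$ acts like an additional nuisance error of size $\sqrt{2\gamma}$.

There are limitations. The results are asymptotic, and we have not studied finite-sample performance. The dictionary, $\gamma_n$ and $\kappa$ must be supplied. For $\gamma>0$, the lower bound concerns the least favorable dictionary, and a particular dictionary may permit a smaller detectable effect. Finally, the exact constant is proved for fits from independent data. With $K$-fold cross-fitting, our margin multiplies the term in $\sqrt\gamma$ by $\sqrt K$. This factor affects neither the term in $\kappa$ nor Theorem 1.

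## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Armstrong, T. B. and Kolesár, M. (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics* 12, 77–108.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory* 37, 1034–1054.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chernozhukov, V. and Shi, C. (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics* 45, 923–958.

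Dai, C.-S., Ying, C., Ning, Y. and Zhao, J. (2025). Incorporating external controls for estimating the average treatment effect on the treated with high-dimensional data. arXiv:2509.20586.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Gao, C. et al. (2025). Improving randomized controlled trial analysis via data-adaptive borrowing. *Biometrika* 112.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66, 315–331.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Transactions on Information Theory* 39, 752–772.

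Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Karlsson, R. et al. (2024). Robust integration of external control data in randomized trials. arXiv:2406.17971.

Li, X., Miao, W., Lu, F. and Zhou, X.-H. (2023). Improving efficiency of inference in clinical trials with external control data. *Biometrics* 79, 394–403.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J. M., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

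Valancius, M., Pang, H., Zhu, J., Cole, S. R., Jonsson Funk, M. and Kosorok, M. R. (2023). A causal inference framework for leveraging external controls in hybrid trials. arXiv:2305.08969.

Xu, Z., Shojaie, A. and Witten, D. (2026). Efficient borrowing from external data under exchangeability of conditional functionals. arXiv:2612.41554.

Yang, Q., Li, J., Wu, P. and Yang, S. (2026). Improving treatment effect estimation in trials through adaptive borrowing of external controls. arXiv:2604.13973.

Yao, Z. and Yin, G. (2026). Functional minimax adaptation for robust augmentation of randomized trials with external controls. arXiv:2612.21641.

# Supporting Information

Throughout, $C$ denotes a constant that does not depend on $n$ and may change from line to line.

### S.1 Trimming and Concentration

**Lemma 1.** *Let $S\in\hat{\mathcal S}_k$ and $f=\hat g\hat\zeta1_{S^c}$. Then*
$$\min_{T\in\hat{\mathcal S}_k}\mathbb P_{n,k}(f1_{T^c})\le\hat\Delta_k\le\max_{T\in\hat{\mathcal S}_k}\mathbb P_{n,k}(f1_{T^c}).$$

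**Proof.** For the upper bound, take $T'=S$ in the minimum in (5). For the lower bound, take $T=S$ in the maximum. ∎

**Lemma 2.** *Condition on the training data, and let $f$ be a fixed function with $|f|\le C_0$. With probability at least $1-4\sum_Te^{-H(T)}$, every $T\in\mathcal S_k$ satisfies*
$$|(\mathbb P_{n,k}-\mathbb P)(f1_T)|\le\sqrt{\frac{2H(T)\mathbb P(f^21_T)}{n_k}}+\frac{2C_0H(T)}{3n_k},\tag{7}$$
$$\Big|\sqrt{\mathbb P_{n,k}(f^21_T)}-\sqrt{\mathbb P(f^21_T)}\Big|\le C_0\sqrt{\frac{2H(T)}{n_k}}.\tag{8}$$

**Proof.** For each $T$, (7) is Bernstein's inequality and fails with probability at most $2e^{-H(T)}$.

Next let $\bar V$ be the average of $n_k$ independent copies of a $[0,1]$-valued variable with mean $\mu$. Bernstein's inequality and the sub-Gaussian lower tail of nonnegative variables (Boucheron et al., 2013, Chapter 2) give
$$\mu-\sqrt{2\mu x/n_k}\le\bar V\le\mu+\sqrt{2\mu x/n_k}+x/(3n_k)$$
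with probability at least $1-2e^{-x}$. These bounds imply $|\sqrt{\bar V}-\sqrt\mu|\le\sqrt{2x/n_k}$. Apply this to $f^21_T/C_0^2$ with $x=H(T)$, and sum the failure probabilities over $T$. ∎

### S.2 Proofs of Theorems 1 and 2

Fix a fold and condition on its training data. Put $f=\hat g\hat\zeta1_{S^c}$. All maxima below are over $T\in\hat{\mathcal S}_k$. By (3), $\min_{T\in\mathcal S_k}H(T)\to\infty$, so Condition 3 gives $\eta(S)\to0$.

*Step 1: the fitted scores.* Condition 1 gives
$$|f|\le C,\qquad E[f^2+\zeta^2+(\hat\psi-\psi)^2\mid X]\le C\pi_d.\tag{9}$$
For $f$, this uses $\hat\pi_d^2\le M\pi_d$ outside $S$.

Outside $S$ we also have $(\hat\pi_d-\pi_d)^2\le M\pi_d|\hat\pi_d-\pi_d|$. Changing one fitted factor at a time therefore gives, outside $S$,
$$E[(\hat g\hat\zeta-g\zeta)^2\mid X]\le C\pi_d\{(\hat g-g)^2+(\hat m_0-m_0)^2+|\hat\pi_d-\pi_d|\}.$$
Similarly, $E[(\hat\psi-\psi)^2\mid X]\le C\pi_d\sum_a(\hat m_a-m_a)^2$. Using Condition 2 outside $S$ and (9) on $S$, we obtain
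$$\|f-g\zeta\|+\|\hat\psi-\psi\|=o_P(1).\tag{10}$$

*Step 2: screening.* Apply (8) to the function $D$. With probability tending to one, $S\in\hat{\mathcal S}_k$ and
$$\max_T\sqrt{H(T)\eta(T)}\le\sqrt{\gamma_n}+o(1).\tag{11}$$
Here we used $\max_{T\in\mathcal S_k} H(T)=o(\sqrt n)$. On the same event, $\max_T\eta(T)$ and $\max_T\hat\eta_k(T)$ tend to zero.

*Step 3: the correction term.* Let $R_k=\hat\Delta_k-(\mathbb P_{n,k}-\mathbb P)f$. For every $T$,
$$\mathbb P_{n,k}(f1_{T^c})=(\mathbb P_{n,k}-\mathbb P)f-(\mathbb P_{n,k}-\mathbb P)(f1_T)+\mathbb P(f1_{T^c}).$$
By (2), the last term is at most $\|\hat g\|_\infty\mathbb P(|b|1_{S^c})$ in absolute value. Lemma 1, (7) and Condition 4 now give
$$\sqrt n|R_k|\le\kappa\|\hat g\|_\infty+\max_T\Big\{\frac{2n}{n_k}H(T)\mathbb P(f^21_T)\Big\}^{1/2}+o_P(1).\tag{12}$$

By (9) and (11), the right side is at most $C(\kappa+\sqrt{\gamma_n})+o_P(1)$. Alternatively, (8) lets us replace $\mathbb P$ by $\mathbb P_{n,k}$ in (12) at a cost of $o_P(1)$. Since $f^2\le\hat g^2\hat\zeta^2$, the right side is then at most the $k$th bracket in $\hat\rho$, plus $o_P(1)$.

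*Step 4: the expansion.* By (2), $\mathbb P(\hat\psi-D\tau)=0$. Combining (10) with Chebyshev's inequality, conditionally within each fold, gives
$$\hat q(\hat\tau-\tau)=q(\mathbb P_n-\mathbb P)\phi_g+\sum_k\frac{n_k}nR_k+o_P(n^{-1/2}).$$
Since $\hat q/q\to1$ in probability, the remainder bound in Theorem 2 follows. The variables $\phi_g^2$ are uniformly integrable and $\sigma^2(g)\ge1/M$. Lindeberg's theorem therefore gives $\sqrt n(\mathbb P_n-\mathbb P)\phi_g/\sigma(g)\to N(0,1)$.

*Step 5: the variance.* Put $V=(\hat\psi-D\hat\tau+\hat g\hat\zeta)1_{S^c}$. When $S\in\hat{\mathcal S}_k$, the $k$th minimum in $\hat\sigma^2$ lies between
$$\mathbb P_{n,k}V^2-\max_T\mathbb P_{n,k}(V^21_T)\qquad\text{and}\qquad\mathbb P_{n,k}V^2.$$

Uniform integrability and $\eta(S)\to0$ give $\|(\psi-D\tau)1_S\|\to0$. Together with (10), consistency of $\hat\tau$ and Markov's inequality, this yields $\mathbb P_{n,k}(V-q\phi_g)^2=o_P(1)$. Also,
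$$q|\mathbb P\phi_g|=|\mathbb P(g\zeta)|\le|\mathbb Pf|+\|f-g\zeta\|=o_P(1).$$
The weak law for uniformly integrable arrays now gives $\mathbb P_{n,k}V^2=q^2\sigma^2(g)+o_P(1)$.

It remains to show that the subtracted maximum vanishes. With $U=D(m_1-m_0-\tau)^2$, we have
$$V^2\le2f^2+CD\{1+(\hat\tau-\tau)^2\}+CU.$$
By (8), (9) and Step 2, the first two terms contribute $o_P(1)$ uniformly in $T$. For the third term and any $L>0$,
$$\max_T\mathbb P_{n,k}(U1_T)\le L\max_T\hat\eta_k(T)+\mathbb P_{n,k}(U1\{U>L\}).$$
Letting $n\to\infty$ and then $L\to\infty$ shows that this is $o_P(1)$ as well.

The coverage claim follows from Steps 4 and 5, which proves Theorem 2. Theorem 1 is the case $g=h$, $\kappa=0$, $\gamma_n\to0$. ∎

### S.3 The Least Favorable Direction

In Sections S.3, S.5 and S.6, symbols without superscripts refer to $P^\circ$. The functions $h$, $v$ and $c$ are then bounded above and away from zero, and $B_\tau>0$. For bounded $g$, define
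$$\rho(g)=q^{-1}\big\{\kappa\|g\|_\infty+\sqrt{2\gamma}\,\|g/c\|_\infty\big\},\qquad J(g)=z\sigma(g)+2\rho(g),$$
where the suprema are essential suprema.

**Lemma 3.** *The minimum in (6) is attained, $g^*$ minimizes $J$, and $J(g^*)=\theta^*$. Put*
$$\sigma_*=\sigma(g^*),\qquad b^*=\frac{z(h-g^*)v}{2q\sigma_*}\ge0.$$
*Then $E[b^*g^*]=q\rho(g^*)$. Moreover, $b^*=b_1+b_2$ for nonnegative functions with $E[b_1]\le\kappa$ and $E[b_2c]\le\sqrt{2\gamma}$.*

**Proof.** The objective in (6) is continuous, and we may restrict to $t_1\le\|h\|_\infty$ and $t_2\le\|h/c\|_\infty$. The minimum is therefore attained.

The objective at $t$ is at least $J(g_t)$. Conversely, given $g$, take $t_1=\|g\|_\infty$ and $t_2=\|g/c\|_\infty$. Then $|h-g_t|\le|h-g|$, so by (4) the objective at $t$ is at most $J(g)$. This proves the first assertion.

By (4), the derivative of $z\sigma$ at $g^*$ in direction $g$ is $-2E[b^*g]/q$. Since $g^*$ minimizes $J$ and $\rho$ is a seminorm,
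$$E[b^*g]\le q\rho(g)\quad\text{for all bounded }g.\tag{13}$$
Comparing $g^*$ with $(1-\varepsilon)g^*$ as $\varepsilon\downarrow0$ gives the reverse inequality at $g=g^*$.

Finally, consider the set
$$\big\{\big(E[b_1],\,E[(b^*-b_1)c]\big):0\le b_1\le b^*\big\}.$$
It is convex, and it is compact by weak compactness in $L_2$. Suppose it misses $(-\infty,\kappa]\times(-\infty,\sqrt{2\gamma}]$. Strict separation then gives $t_1,t_2\ge0$ with
$$E[b^*\min(t_1,t_2c)]>\kappa t_1+\sqrt{2\gamma}\,t_2\ge q\rho\{\min(t_1,t_2c)\}.$$
This contradicts (13). ∎

Fix $\theta\in(0,\theta^*)$ and $\lambda\in(\theta/\theta^*,1)$. Define the bounded mean-zero functions
$$u^\pm=\frac{\theta}{2B_\tau}\phi\pm\frac{\lambda z}{2\sigma_*}\phi_{g^*}=t^\pm\phi\mp\lambda\frac{b^*\zeta}{v},\qquad t^\pm=\frac\theta{2B_\tau}\pm\frac{\lambda z}{2\sigma_*}.$$
By (4), $E[\phi_0\phi]=B_\tau$ and $E[\phi_0\phi_{g^*}]=\sigma_*^2+q^{-2}E[g^*(h-g^*)v]$. Lemma 3 then gives
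$$E[(u^+-u^-)^2]=\lambda^2z^2,\qquad E[\phi_0u^\pm]=(\theta\pm\lambda\theta^*)/2.\tag{14}$$

Let $dQ^\pm=(1+n^{-1/2}u^\pm)\,dP^\circ$. These laws may violate exchangeability. The next two lemmas show that mixtures of laws in $\mathcal P_n$ can nevertheless imitate them.

### S.4 Restoring Exchangeability

In this section, symbols refer to the law $Q$.

**Lemma 4.** *Let $Q$ have a bounded outcome and a nonatomic covariate law. Assume that $\pi_d$, $1-\pi_d$, $v_0$ and $v_e$ are bounded away from zero. Let $e_\pi(x)$ and $e_m(x)$ be functions, uniformly small enough in terms of these bounds, with*
$$e_\pi e_m=w\equiv\pi_d(1-\pi_d)(m_0-m_e).$$
*Put $\bar m=\pi_dm_0+(1-\pi_d)m_e$. Then there are laws $P_l$ and functions $\chi_l(x)\in\{-1,1\}$, $l\ge1$, with the following properties.*

1. *$P_l$ has the same covariate law and randomization probability as $Q$, and $|dP_l/dQ-1|\le C(|e_\pi|+|e_m|)$.*
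2. *$\pi_d^{P_l}=\pi_d+\chi_le_\pi$ and $m_0^{P_l}=m_e^{P_l}=\bar m+\chi_le_m$.*
3. *For every fixed $n$ and bounded measurable $\varphi$, $\int\varphi\,dP_l^n\to\int\varphi\,dQ^n$ as $l\to\infty$.*

**Proof.** A nonatomic probability space carries an orthonormal sequence $\chi_l$ of functions with values in $\{-1,1\}$. Set $dP_l=(1+\chi_lG)\,dQ$, where
$$G=\frac{e_\pi(D-\pi_d)}{\pi_d(1-\pi_d)}+e_m\Big(1-\frac{e_\pi^2}{\pi_d^2}\Big)\frac{D(1-A)(Y-m_0)}{v_0}+e_m\Big(1-\frac{e_\pi^2}{(1-\pi_d)^2}\Big)\frac{(1-D)(Y-m_e)}{v_e}.$$
Then $|G|\le C(|e_\pi|+|e_m|)<1$. The conditional mean $E[G\mid X,D,A]$ equals $e_\pi/\pi_d$ when $D=1$, and $-e_\pi/(1-\pi_d)$ when $D=0$. This proves the first property and the formula for $\pi_d^{P_l}$.

Since $\chi_l^2=1$,
$$m_0^{P_l}=m_0+\frac{\chi_le_m(1-e_\pi^2/\pi_d^2)}{1+\chi_le_\pi/\pi_d}=m_0+\chi_le_m-\frac w{\pi_d}=\bar m+\chi_le_m.$$
In the same way, $m_e^{P_l}=m_e+\chi_le_m+w/(1-\pi_d)=\bar m+\chi_le_m$.

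For the third property, expand $\prod_i\{1+\chi_l(X_i)G(O_i)\}$. For each nonempty $I\subset\{1,\dots,n\}$, the functions $\prod_{i\in I}\chi_l(X_i)$, $l\ge1$, are orthonormal in $L_2(Q^n)$. By Bessel's inequality, their inner products with $\varphi\prod_{i\in I}G(O_i)$ tend to zero. ∎

### S.5 Hiding the Exceptional Set

Choose any sequence $H\to\infty$ with $H=o(\sqrt n\,\delta_n^2)$. Given a set $S$ and a function $p$ with $1/(CH)\le p\le1$, put
$$b_S=b_1+\frac{b_21_S}{p},\qquad u_S^\pm=t^\pm\phi\mp\lambda\frac{b_S\zeta}v,\qquad dQ_S^\pm=(1+n^{-1/2}u_S^\pm)\,dP^\circ.$$
Since $E[u_S^\pm]=0$ and $|u_S^\pm|\le CH=o(\sqrt n)$, these are probability laws for large $n$.

**Lemma 5.** *If $\gamma>0$, there are such a function $p$ and sets $S_1,\dots,S_N$, with $Ne^{-H}\to0$, for which:*

1. *$\limsup_n\max_jH\eta(S_j)<\gamma$;*
2. *$\max_j|E[h(b_{S_j}-b^*)]|\to0$;*
3. *for each sign, the total variation distance between $N^{-1}\sum_j(Q^\pm_{S_j})^n$ and $(Q^\pm)^n$ tends to zero.*

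**Proof.** *Construction.* Let $\nu$ be a strictly positive simple function that dominates $\lambda\sqrt{\gamma/2}\,b_2/\sqrt{v\pi_d}$ and is uniformly close to it. Since $E[b_2c]\le\sqrt{2\gamma}$, a sufficiently close choice satisfies
$$E[\nu\pi_d]<\gamma,\qquad\lambda^2E[b_2^2/(v\nu)]\le2\lambda.\tag{15}$$
Put $p=\nu/H$. Fix $\lambda<\lambda_1<\lambda_2<1$ and let $N=\lceil e^{\lambda_2H}\rceil$.

Partition the covariate space into finitely many cells of probability at most $\varpi$, with $\nu$ constant on each cell. Form $S_j$ by including each cell with probability $p$, independently over cells and over $j$.

For fixed $n$, choose $\varpi\le n^{-3}$ small enough. Chebyshev's inequality and a union bound then show that, with probability at least $1/2$, all $j$ satisfy
$$|H\eta(S_j)-E[\nu\pi_d]|\le1/n,\qquad|E[hb_2(1_{S_j}/p-1)]|\le1/n.$$
These inequalities give the first two properties. It therefore suffices to show that the expected total variation distance tends to zero for each sign. Markov's inequality then supplies one realization with all three properties.

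*Reduction to independent indicators.* Fix a sign and draw the data from $(Q^\pm)^n$. With $I_{ij}=1\{X_i\in S_j\}$, the likelihood ratio of $(Q_{S_j}^\pm)^n$ is
$$\Lambda_j=\prod_{i=1}^n(1+\xi_{ij}),\qquad \xi_{ij}=\mp\frac{\lambda\,(b_2\zeta/v)(O_i)}{\sqrt n+u^\pm(O_i)}\Big(\frac{I_{ij}}{p(X_i)}-1\Big).$$
Let $\mathsf E$ average over the data and the sets. The expected distance is $\mathsf E(1-N^{-1}\sum_j\Lambda_j)_+$, and the integrand is at most one.

Two observations share a cell with probability at most $n^2\varpi\to0$. Otherwise, given the data, the $I_{ij}$ are independent Bernoulli variables with means $p(X_i)$. At a cost of $o(1)$, we may therefore take them to be conditionally independent for all data values. Given the data, the $\Lambda_j$ are then independent and identically distributed with mean one.

*Truncated second moment.* We have $\mathsf E\xi_{11}=0$ and $|\xi_{11}|\le CH/\sqrt n\to0$. By (4) and (15), $n\mathsf E\xi_{11}^2\le\{2\lambda+o(1)\}H$.

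Under the measure tilted by $\Lambda_1$, the variable $\log\Lambda_1$ is a sum of independent terms. Its mean is
$$n\mathsf E[(1+\xi_{11})\log(1+\xi_{11})]=\{1/2+o(1)\}\,n\mathsf E\xi_{11}^2\le\{\lambda+o(1)\}H.$$
Its variance is at most $n\mathsf E[(1+\xi_{11})\log^2(1+\xi_{11})]=O(H)$. Chebyshev's inequality gives $\mathsf E[\Lambda_11\{\Lambda_1>e^{\lambda_1H}\}]=O(1/H)$.

Split each $\Lambda_j$ at $e^{\lambda_1H}$, and bound the conditional variance of the average of the truncated parts. This gives
$$\mathsf E\Big|N^{-1}\sum_j\Lambda_j-1\Big|\le O(1/H)+(e^{\lambda_1H}/N)^{1/2}\to0.\qquad∎$$

### S.6 Proof of Theorem 3

**Part 1.** Take any sequence $\mathbb P\in\mathcal P_n$. Because $\delta_n\to0$, its nuisance functions converge uniformly to the fits. Conditions 1–4 hold with $g=\hat g=g^*$, and the variance in Theorem 2 converges to $\sigma_*^2$.

Since $v=\pi_d/c^2$, we have, uniformly in $T$,
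$$\mathbb P(g^{*2}\hat\zeta^21_T)\le\{1+o(1)\}\|g^*/c\|_\infty^2\,\eta^{\mathbb P}(T).$$
Applying (8) to $g^*\hat\zeta$ and using (11) gives $\hat\rho\le\rho(g^*)+o_P(1)$.

Theorem 2 gives the required level. If $\tau\ge\tau^\circ+\theta^*/\sqrt n$, it also shows that the limit inferior of the power is at least
$$\Phi\Big(\frac{\theta^*-2\rho(g^*)}{\sigma_*}-z_{1-\alpha}\Big)=\Phi(z_{1-\beta})=1-\beta.$$
The sequence was arbitrary, so both conclusions are uniform.

**Part 2.** If $\gamma>0$, use the dictionary $\{\emptyset,S_1,\dots,S_N\}$ from Lemma 5, with all lengths equal to $H$. It satisfies (3). If $\gamma=0$, then $b_2=0$, and we take $N=1$ and $S_1=\emptyset$. This set belongs to every dictionary and has cost zero, and the last two properties of Lemma 5 hold trivially.

Fix $S=S_j$ and $Q=Q_S^\pm$. All bounds below are uniform in $j$ and in the sign.

*Step 1: properties of $Q$.* We have $E[u_S^\pm\mid X,D,A]=t^\pm D(m_1-m_0-\tau^\circ)/q$, which is bounded and does not involve $A$. Hence $Q$ has randomization probability $\pi_a$, its covariate density relative to $P^\circ$ is $1+O(n^{-1/2})$, and $\pi_d^Q=\pi_d+O(n^{-1/2})$. Moreover,
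$$|m_0^Q-m_0|+|m_e^Q-m_0|\le Cn^{-1/2}(1+b_S).\tag{16}$$

By (4), $E_Q[\zeta\mid X]=\mp\lambda n^{-1/2}b_S\{1+O(n^{-1/2})\}$. Apply the second identity in (2) under $Q$, with the fits from $P^\circ$. The function $w$ of Lemma 4 then satisfies
$$|w|\le\lambda n^{-1/2}b_S+Cn^{-1}(1+b_S).\tag{17}$$

The first identity in (2) gives $q^Q(\tau^Q-\tau^\circ)=qn^{-1/2}E[\phi_0u_S^\pm]$. Also,
$$E[\phi_0(u_S^\pm-u^\pm)]=\pm\lambda E[h(b_S-b^*)]/q\to0.$$
By (14), $\sqrt n(\tau^Q-\tau^\circ)\to(\theta\pm\lambda\theta^*)/2$. Since $\lambda\theta^*>\theta$, for large $n$ we have
$$\tau^{Q_S^-}<\tau^\circ,\qquad\tau^{Q_S^+}>\tau^\circ+\theta/\sqrt n.\tag{18}$$

*Step 2: approximation from within $\mathcal P_n$.* Apply Lemma 4 to $Q$ with
$$e_m=\sqrt{|w|\epsilon_m/\epsilon_\pi},\qquad e_\pi=\operatorname{sign}(w)\sqrt{|w|\epsilon_\pi/\epsilon_m}\qquad\text{outside }S,$$
and with $e_m=\sqrt{|w|}$ and $e_\pi=\operatorname{sign}(w)\sqrt{|w|}$ on $S$.

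On $S$, (17) gives $|w|\le CH/\sqrt n=o(\delta_n^2)$.

Outside $S$ we have $b_S=b_1$. This function is bounded, has mean at most $\kappa$, and vanishes if $\kappa=0$. Since $n\epsilon_m\epsilon_\pi\to\infty$, (17) yields
$$|w|1_{S^c}\le C\epsilon_m\epsilon_\pi,\qquad E_Q[|w|1_{S^c}]\le\{\lambda+o(1)\}\epsilon_m\epsilon_\pi.$$

Thus $|e_m|+|e_\pi|=o(\delta_n)$ everywhere. Since also $|dQ/dP^\circ-1|\le CH/\sqrt n=o(\delta_n)$, the laws $P_l$ satisfy $|dP_l/dP^\circ-1|\le\delta_n$ for large $n$. By Lemma 4, (16) and $\epsilon_m,\epsilon_\pi\gg n^{-1/2}$, we have in $L_2(P_l)$
$$\|(m_0^{P_l}-m_0)1_{S^c}\|\le\{\sqrt\lambda+o(1)\}\epsilon_m,\qquad\|(\pi_d^{P_l}-\pi_d)1_{S^c}\|\le\{\sqrt\lambda+o(1)\}\epsilon_\pi.$$
The cost of $S$ under $P_l$ is at most $(1+\delta_n)H\eta(S)\le\gamma_n$ for large $n$. Hence, for large $n$, $P_l\in\mathcal P_n$ for every $l$.

By (2), $\tau^{P_l}=P_l\psi/P_lD$, which tends to $\tau^Q$ as $l\to\infty$. So $P_l$ satisfies the relevant inequality in (18) for large $l$.

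*Step 3: testing.* Suppose that tests $\varphi_n$ detect $\theta$. For each large $n$, let $l\to\infty$ in Lemma 4. Uniformly in $j$, this gives
$$\int\varphi_n\,d(Q_{S_j}^-)^n\le\alpha+o(1),\qquad\int\varphi_n\,d(Q_{S_j}^+)^n\ge1-\beta-o(1).$$
Averaging over $j$ and using Lemma 5, we obtain the same bounds for $(Q^-)^n$ and $(Q^+)^n$.

The functions $u^\pm$ are bounded. A Taylor expansion and (14) show that, under $(Q^-)^n$, the log likelihood ratio of these two laws converges to $N(-\lambda^2z^2/2,\lambda^2z^2)$. By the Neyman–Pearson lemma, the limiting power is at most $\Phi(\lambda z-z_{1-\alpha})$. This is less than $1-\beta$, a contradiction.

**Part 3.** We have $z\sqrt{B_\tau}\le J(g^*)\le J(0)=z\sqrt{\tilde B_\tau}$. Equality on the left requires $g^*=h$ and $\rho(h)=0$, which holds exactly when $\kappa=\gamma=0$.

Put $b_0=zhv/(2q\sqrt{\tilde B_\tau})$. Since $J$ is convex, zero minimizes it exactly when all directional derivatives at zero are nonnegative. This means that $E[b_0g]\le q\rho(g)$ for every bounded $g$. The inequality holds if $\kappa\ge E[b_0]=\kappa^*$, or if $\sqrt{2\gamma}\ge E[b_0c]=\sqrt{2\gamma^*}$. When the other parameter is zero, the choices $g=1$ and $g=c$, respectively, prove necessity. ∎

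### S.7 Proof of Corollary 1

**Part 1.** *The dictionary.* Consider Boolean combinations of polynomial inequalities in $x$ with integer coefficients. Write them in a fixed alphabet of $N_0$ symbols, with integers in binary. Let $\mathcal S$ contain the sets having a formula of length at most $\log n$. With $L(T)$ the length of the shortest formula for $T$, put
$$H(T)=L(T)\log(2N_0)+\log\log n,\qquad\gamma_n=1/\log\log n.$$
Then $\sum_Te^{-H(T)}\le1/\log n$, so (3) holds.

*Covering $F$.* Consider the $t$-neighborhood of each piece of $F$.

A piece of upper box dimension less than $d'$, where $d'<d/2$, has its neighborhood covered by $O(t^{-d'})$ dyadic cubes of side comparable to $t$. The cover has volume $O(t^{d-d'})$ and formula length $O\{t^{-d'}\log(1/t)\}$.

For a $C^j$ graph, divide $[0,1]^k$ into dyadic cubes of side comparable to $t^{1/j}$. On each cube, take a band of width $Ct$ around a Taylor polynomial whose coefficients are rounded to $O\{\log(1/t)\}$ bits. The bands cover the neighborhood. Their union has volume $O(t^{d-k})$ and formula length $O\{t^{-k/j}\log(1/t)\}$.

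For small $\varepsilon$, take $t=\varepsilon^{1/(d-d')}$ in the first case and $t=\varepsilon^{1/(d-k)}$ in the second. Both choices are at least $\varepsilon^2$. Thinness gives $d'/(d-d')<1$ and $k/\{j(d-k)\}<1$. Hence, for some $\vartheta<1$, the $\varepsilon^2$-neighborhood of $F$ lies in a set $S$ of volume $O(\varepsilon)$ with $L(S)\le\varepsilon^{-\vartheta}$.

Now take $\varepsilon=(\log n)^{-1/2}$. For large $n$, we have $S\in\mathcal S$ and
$$H(S)\eta(S)=O(\varepsilon^{1-\vartheta}+\varepsilon\log\log n)\le\gamma_n.$$

*The fits.* Use $K=2$. Fit $m_0$, $m_1$ and $\pi_d$ by least squares with piecewise polynomials of degree $s-1$, on cubes of side comparable to $n^{-1/(2s+d)}$. Truncate the fits to $[0,1]$. Binary outcomes and exchangeability give $r=1$, so take $\hat g=\hat h=1/(1-\pi_a\hat\pi_d)$.

We use Theorem 11.3 of Györfi et al. (2002). For $n'$ independent observations with responses in $[0,1]$, consider truncated least squares over a linear space of dimension $N'$. Its expected squared $L_2$ error is at most $CN'(1+\log n')/n'$ plus eight times the squared approximation error of the space.

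Let $\mathcal G$ be the union of the cubes that meet $S^c$. For large $n$, these cubes are at distance at least $1/(2\log n)$ from $F$. The Taylor approximation error on $\mathcal G$ is therefore $O\{n^{-s/(2s+d)}(\log n)^\ell\}$.

Multiplying the response by $1_{\mathcal G}$ does not change the fits on $\mathcal G$. Each trial arm has order $n$ training observations with probability tending to one. Its covariate density relative to the law of $X$ is bounded above and below. Applying the cited theorem to the modified responses, conditionally on arm membership for $m_0$ and $m_1$, shows that all three squared errors outside $S$ are
$$O_P\big\{n^{-2s/(2s+d)}(\log n)^{1+2\ell}\big\}=o_P(n^{-1/2}).$$
The last equality uses $s>d/2$.

Finally, $B_\tau$ is bounded below by the contribution of the treated residuals. Conditions 1–4 thus hold with $\kappa=0$ along every sequence in the class, after enlarging the constant in Condition 1. Theorem 1 applies.

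**Part 2.** Let $X$ be uniform and $m_1=1/2$. Choose a cube $R\subset[0,1]^d$ of side $t=n^{-s/(\ell d)}$ that meets $F$. On $R$, the permitted derivative bound is at least $Md^{-\ell/2}n^{s/d}$.

Divide $R$ into $N$ equal subcubes, where $2nt^d\le N\le Cnt^d$. Their sides are comparable to $n^{-1/d}$, and $N\to\infty$. On each subcube, place a rescaled smooth bump of small fixed height, supported in its interior. Let $m_0$ and $\pi_d$ each equal $1/2$ plus a signed sum of these bumps, with all signs independent and uniform. Derivatives of order $s$ are at most a small constant times $n^{s/d}$, so every resulting law belongs to the class.

With probability tending to one, at least $N/3$ subcubes contain no observation. Given the data, the signs on these subcubes remain independent and uniform. On each of them, any estimate has integrated squared error at least a constant times $1/n$ for at least one of the two signs.

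By the law of large numbers, both squared errors are therefore at least a constant times $N/n\asymp n^{-s/\ell}$, with probability tending to one. This probability averages over the signs. For each $n$, some fixed choice of signs makes it at least as large. ∎
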